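# On the Universality of One-Step Adaptation in Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the meta-reinforcement learning model of Wang, Cai, Yang and Wang, each subtask is solved by one KL-proximal update of a shared policy, called the main effect. Their analysis compares stationary points with the best main effect. We ask what the best main effect achieves when the subtasks have nothing in common. We show that if the main effect has a finite randomized memory, which never observes rewards, then one update solves any $n$ finite Markov decision processes up to the cost of $O(\log n)$ wrong actions. For fixed dynamics, one main effect likewise serves every reward in a $d$-dimensional space, at the cost of $\widetilde O(d)$ wrong actions. The first rate is optimal up to a constant, and the second up to logarithmic factors. Memory is necessary: on one family of subtasks, the optimal meta-objective tends to one with memory and to zero without it.

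## 1 Introduction

Model-agnostic meta-learning (MAML) (Finn et al., 2017) trains a prior from which one cheap update should solve each subtask. For reinforcement learning (RL), Wang et al. (2020) take the prior to be a policy $\pi$, the *main effect*. Their update is one step of proximal policy optimization (PPO),

$$\widehat\pi_i(a\mid s)\propto \pi(a\mid s)\exp\bigl(\eta\, Q_i^\pi(s,a)\bigr). \tag{1.1}$$

They bound how far a stationary point of the meta-objective falls below its global maximum. That maximum could itself be poor, since (1.1) looks only one action ahead of $\pi$. Accordingly, the closest existing guarantee relative to the optimal policies of the subtasks needs those policies to be close to each other (Xu and Zhu, 2024).

We ask how many *unrelated* subtasks one main effect can serve. The answer depends on whether it remembers its own actions. For large $\eta$, the logit of $\pi$ acts as a threshold, and the adapted action reports on which side of the threshold a difference of action values lies. A main effect with memory can record these reports and choose its next threshold from them. One update then carries out a whole binary search for the subtask. As a result, the number of subtasks served is exponential in the number of wrong actions one can afford.

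**Challenge.** Three obstacles separate this observation from a theorem.

- Each answer is a real action. Its consequences can outweigh any signal that we plant in the action values.
- The design is circular. Later thresholds are part of $\pi$, so they change the action values that determine earlier answers.
- Two subtasks can be nearly indistinguishable at one state and very different at a later one. We assume no separation, mixing or reset.

We remove the circularity by giving each threshold a random sign. On average the main effect then flips a fair coin, whatever search it runs.

**Contribution.** Let $\Delta$ be the largest loss caused by one wrong action. First, for any $n$ subtasks we construct a main effect whose adapted policies are all within $O(\Delta\log n)+\epsilon$ of optimal. Second, for fixed dynamics we obtain $O(\Delta\, d\log(d/\epsilon))+\epsilon$ simultaneously for all rewards in a $d$-dimensional space. Both constructions use a polynomially large $\eta$. Third, we prove lower bounds that match the first rate up to a constant and the second up to logarithms. Finally, we show that memory is necessary, and that for deterministic transitions our $\eta$ has the optimal dependence on $n$ up to logarithms.

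These results describe the optimum of the meta-objective under exact action values, which Wang et al. (2020) also assume. We do not claim that gradient ascent finds our main effects.

**Related Work.** Fallah et al. (2021) study the convergence of MAML in RL, and Molybog and Lavaei (2020) study its landscape. Xu and Zhu (2024) use the same comparator as we do and bound the gap through the variance of the optimal policies. They point out that one adaptation may be insufficient for heterogeneous tasks. Our bounds contain no similarity term. Finn and Levine (2018) prove that one gradient step on a deep network can approximate any supervised learning rule. Their construction uses the parameterization, whereas (1.1) is a fixed map on policies.

In zero-shot RL, generalized policy improvement (Barreto et al., 2017) and forward-backward representations (Touati and Ollivier, 2021) evaluate a family of policies. Zheng et al. (2026) evaluate one policy and note that this gives up optimal adaptation. Theorem 3.6 shows that one policy with memory suffices, up to the stated loss. Laidlaw et al. (2023) study environments in which acting greedily on the values of the random policy succeeds. Our main effects behave almost like a random policy, but the environments are arbitrary. Recurrent meta-learners (Duan et al., 2016) and identification methods (Mutti and Tamar, 2024) infer the task from sampled feedback, which is a different information model.

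Several ingredients are borrowed. Proposition 3.2 is a form of policy switching (Chang et al., 2004). Executing an answer with small probability follows the idea of random incentives (Becker et al., 1964). We also use the halving principle (Littlestone, 1988), the inflated-volume potential from contextual search (Liu et al., 2021), and an exchange argument from optimal design (Fedorov, 1972).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown, and $\widetilde O$ hides logarithmic factors.

## 2 Background

### 2.1 Reinforcement Learning

A subtask is a Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma,\zeta)$. Here $\mathcal S$ and $\mathcal A$ are finite, $|\mathcal A|\ge2$, rewards lie in $[0,1]$, $\gamma\in(0,1)$, and $\zeta$ is the initial distribution. Values are normalized:

$$V^\pi(s)=(1-\gamma)\,\mathbb E\Bigl[\sum_{t\ge0}\gamma^t r(s_t,a_t)\Bigm| s_0=s\Bigr].$$

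The action value $Q^\pi$ also conditions on $a_0$, and $J(\pi)=\mathbb E_{s\sim\zeta}V^\pi(s)$. A star marks optimal quantities, and $\pi^*$ is a deterministic stationary policy that is optimal at every state. The *recovery cost* is

$$\Delta=\max_{s,a}\,\bigl\{V^*(s)-Q^*(s,a)\bigr\}.$$

This quantity is familiar from imitation learning (Ross et al., 2011). Suppose every state can be reached from every other in at most $H$ expected steps. Then $V^*$ varies by at most $(1-\gamma)H$, so

$$\Delta\le(1-\gamma)(H+1). \tag{2.1}$$

We label two of the actions $+1$ and $-1$, and call the uniform policy on them *coin flipping*. We write $P_af(s)=\sum_{s'}P(s'\mid s,a)f(s')$ and $\overline P=(P_{+1}+P_{-1})/2$.

### 2.2 Meta-Reinforcement Learning

Subtasks $i\in[n]$ share $\mathcal S$ and $\mathcal A$ and may differ in everything else. With $\widehat\pi_i$ as in (1.1), the meta-objective and the adaptation gaps are

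$$L(\pi)=\frac1n\sum_{i=1}^nJ_i(\widehat\pi_i),\qquad \mathrm{Gap}_i=J_i^*-J_i(\widehat\pi_i).$$

We drop the index when one subtask is under discussion.

## 3 Main Effects with Memory

In this section we construct the main effect and state our upper bounds.

### 3.1 Problem Setup and Algorithm

**Definition 3.1 (Memory).** A memory is a variable $\omega_t$ in a finite set. The law of $\omega_0$ depends on $s_0$, and the law of $\omega_{t+1}$ depends on $(s_t,\omega_t,a_t,s_{t+1})$. These laws are the same for all subtasks. A main effect with memory is a policy $\pi(a\mid x)$ on the augmented states $x=(s,\omega)$. It is adapted by (1.1) in the augmented MDP.

The memory observes no rewards, and the update does not alter its transition law. Augmentation leaves $V^*$ and $\Delta$ unchanged. Thus this is the model of Wang et al. (2020) on a larger state space.

As a baseline, a main effect can propose the optimal policies one at a time.

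**Proposition 3.2 (Sequential Search).** For any $n$ subtasks and $\epsilon\in(0,1/2]$, there is a main effect with deterministic memory such that $\eta=(2/\epsilon)\log(2n/\epsilon)$ gives $\mathrm{Gap}_i\le(n-1)\Delta_i+\epsilon$ for all $i$.

*Proof.* The proof is in §B.1. ∎

Our construction improves this exponentially. It applies to two kinds of families:

- a list of $n$ subtasks, in which case we put $d=n$;
- a fixed pair $(P,\gamma)$ with rewards in a $d$-dimensional linear space.

Its parameters are an integer $T\ge1$ and numbers $0<\mu\le q\le1/4$. We set

$$\eta=(2/\mu)\log(1/\mu). \tag{3.1}$$

**Test policies.** A test policy is a triple $(\chi,\mathcal S',\pi')$, where $\chi,\pi'$ are deterministic stationary policies and $\mathcal S'\subseteq\mathcal S$. It follows $\chi$ until the state first lies in $\mathcal S'$, and follows $\pi'$ from then on. Let $\Lambda$ be the finite set of test policies. Taking $\mathcal S'=\mathcal S$ shows that $\Lambda$ contains all deterministic stationary policies.

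**Idle controller.** We define a controller, common to the family, by backward induction on time. Let $U_t$ be its value function at time $t$ in a given subtask. From time $T+1$ on, it flips coins. For $t\le T$ and $s\in\mathcal S$, each subtask has a *profile* $W_{t,s}\in\mathbb R^\Lambda$,

$$W_{t,s}(\lambda)=\gamma\overline P\,(V^\lambda-U_{t+1})(s).$$

For fixed $(t,s)$, the profiles of the family span a space of dimension at most $d$. By Lemma C.3, we can choose $\lambda_1,\dots,\lambda_{2d}\in\Lambda$, depending on $(t,s)$, such that every $f$ in this space satisfies

$$\|f\|_\infty^2\le\sum_{k=1}^{2d}f(\lambda_k)^2. \tag{3.2}$$

At $(t,s)$, the controller draws $\xi$ uniformly from $\{\pm1\}^{2d}$ and independently plays a uniform $a\in\{\pm1\}$. With probability $q(1+a\xi_k)/(4d)$, it then *hands over* to $\lambda_k$, which acts forever from the next state. The total probability of a handover in one step is at most $q$.

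The action value of the idle controller is

$$\overline Q_t(s,\xi,a)=(1-\gamma)r(s,a)+\gamma P_aU_{t+1}(s)+\frac q{4d}\sum_k(1+a\xi_k)\,\gamma P_a(V^{\lambda_k}-U_{t+1})(s).$$

The *score* of the subtask is

$$D=\overline Q_t(s,\xi,+1)-\overline Q_t(s,\xi,-1)=B_{t,s}+\frac q{2d}\sum_k\xi_kW_{t,s}(\lambda_k), \tag{3.3}$$

where $B_{t,s}$ depends on the subtask but not on $\xi$. The following lemma holds however large this term is.

**Lemma 3.3 (Separation of Scores).** If two subtasks have $\|W_{t,s}-W'_{t,s}\|_\infty>\delta$, then their scores satisfy $|D-D'|>q\delta/(6d)$ with probability at least $1/4$ over $\xi$.

*Proof.* The proof is in §B.2. ∎

**Protocols.** At time $t$, a protocol reads the transcript $(s_0,\xi_0,b_0,a_0,\dots,s_t)$. It may stop and name a deterministic stationary policy $\overline\pi$, and it must do so by time $T$. Otherwise it sees $\xi_t$, draws a threshold $b_t$, and receives an answer $a_t\in\{\pm1\}$. Given the transcript and $\xi_t$, the law of $b_t$ must be finitely supported and **symmetric about zero**.

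**Algorithm 1 (Main Effect of a Protocol).** The memory stores the transcript, the current random draws, and the identity and internal state of the controller in charge. While the protocol is in charge, it draws $\xi_t$ as the idle controller does and proceeds as follows.

1. *Query.* If the protocol continues, the memory draws $b_t$, and
$$\pi(a\mid x_t)=\frac{1}{1+e^{a\eta b_t}},\qquad a=\pm1.$$
Handovers then occur as in the idle controller.
2. *Offer.* If the protocol stops, the memory draws a uniform key $\kappa\in\{\pm1\}$. The main effect plays $\kappa$ with probability $\mu/4$, and $-\kappa$ otherwise. If $\kappa$ is played, control passes to $\overline\pi$. If not, the step is completed as an idle step, including its possible handover, and the idle controller continues.

Fix a subtask and run its adapted policy. Call an answer *false* if $a_t(D-b_t)<-\mu$. A query *fails* if it ends in a false answer or a handover. Let $\tau\le T$ be the first time at which the offer is made or the preceding query has failed. Let $\mathcal G$ be the event that no query before $\tau$ fails.

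**Lemma 3.4 (Simulation of Protocols).** For every protocol and every subtask in the family,

$$\mathrm{Gap}\le\Delta\,(\mathbb E\tau+1)+2(T+1)q+\mathbb E\bigl[\mathbf 1_{\mathcal G}\,\gamma^{\tau+1}\,\overline P(V^*-V^{\overline\pi})(s_\tau)\bigr]. \tag{3.4}$$

Before adaptation, the law of the state-action trajectory is within $2(T+1)q$ of coin flipping in total variation.

*Proof.* The proof is in §B.3. ∎

### 3.2 Theoretical Results

**Theorem 3.5 (Adaptation Gap for Arbitrary Subtasks).** For any $n\ge2$ subtasks and $\epsilon\in(0,1/2]$, there are a main effect with memory and $\eta=O(n^2\epsilon^{-2}\log^2(n/\epsilon))$ such that

$$\mathrm{Gap}_i\le(64\log n+34)\,\Delta_i+\epsilon\qquad\text{for all }i\in[n].$$

If all transitions are deterministic, $\eta=O(n\epsilon^{-2}\log^2(n/\epsilon))$ suffices.

*Proof.* The proof is in §A.1. ∎

Neither the coefficient of $\Delta_i$ nor $\eta$ depends on $|\mathcal S|$, $|\mathcal A|$ or the discount factors. If (2.1) holds with common $\gamma$ and $H$, then

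$$\frac1n\sum_iJ_i^*-\sup_{\pi,\eta}L(\pi)=O\bigl((1-\gamma)(H+1)\log n\bigr).$$

So, at fixed accuracy and fixed $H$, one main effect serves a number of unrelated subtasks that is exponential in the effective horizon $1/(1-\gamma)$.

The next theorem needs no list of subtasks.

**Theorem 3.6 (Adaptation Gap for All Rewards).** Fix $(P,\gamma)$, a linear space $\mathcal F\subseteq\mathbb R^{\mathcal S\times\mathcal A}$ of dimension $d\ge1$, and $\epsilon\in(0,1/2]$. There are a main effect with memory and $\eta=O(d^3\epsilon^{-2}\log^2(d/\epsilon))$ such that, for every $r\in\mathcal F$ with values in $[0,1]$ and every $\zeta$,

$$\mathrm{Gap}_r\le C\,d\log(d/\epsilon)\,\Delta_r+\epsilon,$$

where $C$ is an absolute constant.

*Proof.* The proof is in §A.2. ∎

Theorem 3.6 therefore controls the population meta-objective for every distribution over these rewards. Taking $d=|\mathcal S||\mathcal A|$ covers all rewards with values in $[0,1]$.

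In both theorems, the unadapted main effect is within $\epsilon$ of coin flipping in total variation. Its behavior thus reveals almost nothing about how well it adapts. Also, for fixed memory and $\eta$, the gap is jointly continuous in the action probabilities, the reward and $\zeta$. By compactness, both gap bounds hold with $2\epsilon$ in place of $\epsilon$ for a main effect of full support. Such a main effect is an energy-based policy of Wang et al. (2020) with one-hot features.

## 4 Limits of One-Step Adaptation

In this section we show that the rates above are essentially optimal, and that both memory and a large $\eta$ are needed.

### 4.1 Number of Wrong Actions

**Theorem 4.1 (Lower Bound for $n$ Subtasks).** There is an absolute constant $c>0$ with the following property. Let $n\ge64$, $\gamma\in[1/2,1)$ and $\Delta\in(0,1]$. There are $n$ subtasks with two actions, common deterministic transitions, discount factor $\gamma$ and recovery costs at most $\Delta$ such that, for every main effect with memory and every $\eta>0$,

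$$\frac1n\sum_i\mathrm{Gap}_i\ge c\,\min\Bigl\{1,\ \frac{\Delta}{1-\gamma},\ \Delta\log n\Bigr\}. \tag{4.1}$$

*Proof.* The proof is in §A.3. ∎

Every policy has gap at most $\min\{1,\Delta/(1-\gamma)\}$ by Lemma C.1. Together with Theorem 3.5, this shows that the minimum in (4.1) is the minimax adaptation gap, up to absolute constants.

**Theorem 4.2 (Lower Bound for Reward Spaces).** There is an absolute constant $c>0$ such that, for all sufficiently large $d$, some $(P,\gamma,\zeta)$ and some reward space $\mathcal F$ of dimension at most $d$ have the following property. For every main effect with memory and every $\eta>0$, there is an $r\in\mathcal F$ with values in $[0,1]$ such that

$$\Delta_r\le 7/d,\qquad \mathrm{Gap}_r\ge c/\sqrt{\log d}.$$

*Proof.* The proof is in §A.4. ∎

With $\epsilon=1/d$, the coefficient $O(d\log d)$ in Theorem 3.6 therefore cannot be reduced below order $d/\sqrt{\log d}$.

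### 4.2 Memory and Tuning Parameter

**Theorem 4.3 (Necessity of Memory and of a Large Step).** For each integer $h\ge3$ there are $n=h^h$ subtasks with common deterministic transitions and rewards in $\{0,1\}$ such that, as $h\to\infty$:

1. some main effect with memory attains $L=1-o(1)$ with $\eta=O(n\log^4n)$;
2. the supremum of $L$ over main effects with memory and $\eta\le n/\log^6n$ is $o(1)$;
3. the supremum of $L$ over main effects without memory and all $\eta>0$ is $o(1)$.

*Proof.* The proof is in §A.5. ∎

Part 3 covers every function approximator on the original states, so representation power cannot replace memory. Part 2 shows that the nearly linear $\eta$ for deterministic transitions is optimal in $n$ up to logarithms. We do not know whether nearly linear $\eta$ suffices for stochastic transitions, or whether deterministic memory can attain the rate $\Delta\log n$.

## References

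- Barreto, A. et al. (2017). Successor features for transfer in reinforcement learning. *NeurIPS*.
- Becker, G., DeGroot, M. and Marschak, J. (1964). Measuring utility by a single-response sequential method. *Behavioral Science*.
- Chang, H. S., Givan, R. and Chong, E. (2004). Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*.
- Duan, Y. et al. (2016). RL²: Fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779.
- Fallah, A., Georgiev, K., Mokhtari, A. and Ozdaglar, A. (2021). On the convergence theory of debiased model-agnostic meta-reinforcement learning. *NeurIPS*.
- Fedorov, V. (1972). *Theory of Optimal Experiments*. Academic Press.
- Finn, C., Abbeel, P. and Levine, S. (2017). Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.
- Finn, C. and Levine, S. (2018). Meta-learning and universality. *ICLR*.
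- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Laidlaw, C., Russell, S. and Dragan, A. (2023). Bridging RL theory and practice with the effective horizon. *NeurIPS*.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Liu, A., Paes Leme, R. and Schneider, J. (2021). Optimal contextual pricing and extensions. *SODA*.
- Molybog, I. and Lavaei, J. (2020). When does MAML objective have benign landscape? arXiv:2006.00453.
- Mutti, M. and Tamar, A. (2024). Test-time regret minimization in meta reinforcement learning. arXiv:2406.02282.
- Ross, S., Gordon, G. and Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.
- Touati, A. and Ollivier, Y. (2021). Learning one representation to optimize all rewards. *NeurIPS*.
- Wang, L., Cai, Q., Yang, Z. and Wang, Z. (2020). On the global optimality of model-agnostic meta-learning. arXiv:2006.13182.
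- Xu, S. and Zhu, M. (2024). Meta-reinforcement learning with universal policy adaptation: Provable near-optimality under all-task optimum comparator. *NeurIPS*.
- Zheng, C., Jayanth, R. K. and Eysenbach, B. (2026). Can we really learn one representation to optimize all rewards? arXiv:2602.11399.

## A Proof of Main Result

In §A.1 and §A.2, we put $\epsilon_0=\epsilon/4$ and $q=\epsilon_0/(T+1)$. The middle term of (3.4) is then $2\epsilon_0$. Superscripts on $W$ and $D$ indicate the subtask.

### A.1 Proof of Theorem 3.5

Set

$$T=\lceil32\log(n^2/\epsilon_0)\rceil,\qquad \delta=\frac{\epsilon_0}{4n},\qquad \mu=\frac{q\delta}{36n}.$$

For deterministic transitions, take $\delta=\epsilon_0/4$ instead. Then (3.1) gives the stated values of $\eta$.

**Protocol.** Subtasks $j$ and $k$ *meet* at time $t$ if $\|W^j_{t,s_t}-W^k_{t,s_t}\|_\infty\le\delta$. The protocol keeps a set of candidates $I_t$, with $I_0=[n]$. At time $t$ it applies the first of these rules that fits.

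- If some $\bar\jmath\in I_t$ has met each member of $I_t$ at some time up to $t$, it names $\pi^*_{\bar\jmath}$. We call this a *regular stop*.
- If $t=T$ or $I_t$ is empty, it names an arbitrary policy.
- Otherwise, let $\nu$ be a median of the scores $(D^j)_{j\in I_t}$. It draws $b_t=\pm\nu\pm2\mu$ with independent uniform signs and sets
$$I_{t+1}=\{j\in I_t: a_t(D^j-b_t)\ge-\mu\}.$$

Fix the true subtask $i$. It remains a candidate as long as no answer is false.

**Duration.** If $t\le\tau$ and no query before $t$ has failed, let

$$Z_t=|I_t|\cdot\bigl|\{j\in I_t: j\text{ has not met }i\text{ by time }t\}\bigr|.$$

Otherwise let $Z_t=0$. We have $Z_t\ge1$ on $\{\tau>t\}$, since otherwise $i$ would trigger a regular stop. For the same reason, $Z_T\ge1$ if $\mathcal G$ holds and the stop is not regular.

Condition on the transcript up to $s_t$, with $\tau>t$, and consider an index $j$ counted in $Z_t$. By Lemma 3.3, $|D^i-D^j|>6\mu$ with probability at least $1/4$. In that case some $k\in\{i,j\}$ has $|D^k-\nu|>3\mu$.

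Suppose $D^k>\nu+3\mu$; the other case is symmetric. With conditional probability at least $1/4$, the threshold is $\nu+2\mu$. There are then two possibilities.

- If $a_t=+1$, all remaining candidates have scores above $\nu$, so $|I_{t+1}|\le|I_t|/2$.
- If $a_t=-1$, then $k$ is removed. Either $k=j$ or the query fails.

So the contribution of $j$ to $Z_t$ is at least halved with probability at least $1/16$, and it never increases. Hence

$$\mathbb EZ_t\le n^2(31/32)^t.$$

Summing $\mathbb P(\tau>t)\le\min\{1,n^2(31/32)^t\}$ gives $\mathbb E\tau\le64\log n+33$. Moreover, the probability that $\mathcal G$ holds without a regular stop is at most $\mathbb EZ_T\le\epsilon_0$.

**Loss at a regular stop.** Here $P$ and $\gamma$ refer to subtask $i$. For $j\in[n]$, let $\ell_j=V_i^*-V_i^{\pi_j^*}\ge0$. By contraction, there is a unique solution of

$$\rho_j=\max\{\ell_j,\phi_j\},\qquad\text{where }\phi_j=\gamma\max_{a=\pm1}P_a\rho_j.$$

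Let $\chi$ select a maximizing action, and let $\mathcal S'=\{s:\rho_j(s)=\ell_j(s)\}$. Consider the test policies $\lambda=(\chi,\mathcal S',\pi_i^*)$ and $\lambda'=(\chi,\mathcal S',\pi_j^*)$.

Both $V_i^\lambda-V_i^{\lambda'}$ and $\rho_j$ equal $\ell_j$ on $\mathcal S'$ and satisfy $f=\gamma P_\chi f$ elsewhere, so they coincide. In subtask $j$ we have $V_j^\lambda\le V_j^{\lambda'}$, and hence $W^j_{t,s}(\lambda)\le W^j_{t,s}(\lambda')$. Therefore

$$\phi_j(s)\le2\gamma\overline P\rho_j(s)=2\bigl(W^i_{t,s}(\lambda)-W^i_{t,s}(\lambda')\bigr)\le4\|W^i_{t,s}-W^j_{t,s}\|_\infty. \tag{A.1}$$

For $a=\pm1$ we also have $\gamma P_a\phi_j\le\gamma P_a\rho_j\le\phi_j$. Only these actions are played before $\tau$, so $\gamma^t\phi_j(s_t)$ is a nonnegative supermartingale up to $\tau$. Let $\sigma_j$ be the first time that $j$ meets $i$. Optional stopping and (A.1) give

$$\mathbb E\bigl[\mathbf 1\{\sigma_j\le\tau\}\,\gamma^\tau\phi_j(s_\tau)\bigr]\le4\delta. \tag{A.2}$$

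At a regular stop on $\mathcal G$, we have $\sigma_{\bar\jmath}\le\tau$. Also $\gamma\overline P\ell_{\bar\jmath}\le\phi_{\bar\jmath}$. Summing (A.2) over $j$ shows that regular stops contribute at most $4n\delta=\epsilon_0$ to the last term of (3.4).

For deterministic transitions, each sequence $\gamma^t\phi_j(s_t)$ is nonincreasing along every path up to $\tau$. No sum over $j$ is needed, and the contribution is at most $4\delta=\epsilon_0$.

Irregular stops contribute at most $\epsilon_0$. Thus (3.4) gives $\mathrm{Gap}_i\le(64\log n+34)\Delta_i+4\epsilon_0$. ∎

### A.2 Proof of Theorem 3.6

Set

$$T=\lceil C_1d\log(d/\epsilon_0)\rceil,\qquad \delta=\frac{\epsilon_0}{2},\qquad w=\frac{q\delta}{6d},\qquad \mu=\frac{w}{12d}.$$

Since $2/\mu=288d^2(T+1)/\epsilon_0^2$, a large enough absolute constant $C_1$ ensures

$$(2/\mu)^d(31/32)^T\le\epsilon_0. \tag{A.3}$$

Equation (3.1) gives the stated $\eta$. Profiles and scores extend linearly to all $r\in\mathcal F$, and $|D^r|\le2\|r\|_\infty$. Let $\mathcal B$ be the unit ball of $\mathcal F$ in the supremum norm.

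**Protocol.** The protocol keeps a compact convex set $\mathcal C_t$, starting from $\mathcal C_0=\{r\in\mathcal F:0\le r\le1\}$. It applies the first of these rules that fits.

- If $\mathcal C_t$ is nonempty and $\|W^r_{t,s_t}-W^{r'}_{t,s_t}\|_\infty\le\delta$ for all $r,r'\in\mathcal C_t$, it makes a regular stop and names $\pi^*_{r'}$ for some $r'\in\mathcal C_t$.
- If $t=T$ or $\mathcal C_t$ is empty, it names an arbitrary policy.
- Otherwise, let $\nu$ be a median of the score under the uniform distribution on $K_t=\mathcal C_t+\mu\mathcal B$. It draws $b_t=\pm\nu$ with a uniform sign and sets
$$\mathcal C_{t+1}=\{r\in\mathcal C_t:a_t(D^r-b_t)\ge-\mu\}.$$

**Duration.** Fix the true reward. Let $Z_t=\mathrm{vol}(K_t)/\mathrm{vol}(\mu\mathcal B)$ if $t\le\tau$ and no earlier query has failed, and let $Z_t=0$ otherwise. In the first case $Z_t\ge1$, because $\mathcal C_t$ contains the true reward. Also $Z_0\le(2/\mu)^d$.

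Suppose $\tau>t$. By Lemma 3.3, with probability at least $1/8$ we have $b_t=\nu$ and the range of the score on $K_t$ has length at least $w$.

On this event, the score of a uniform point of $K_t$ has density at most $d/w$. To see this, take a level slice and form the two cones over it whose apexes maximize and minimize the score. Both lie in $K_t$. Their combined share of its volume is the density at that level times the length of the range, divided by $d$.

Since $|D^r|\le2\mu$ on $\mu\mathcal B$, on the same event

$$K_{t+1}\subseteq\{r\in K_t:a_t(D^r-\nu)\ge-3\mu\}.$$

This set has at most a fraction $1/2+3\mu d/w=3/4$ of the volume of $K_t$. As $Z_t$ never increases, $\mathbb EZ_{t+1}\le(31/32)\,\mathbb EZ_t$. By (A.3), the probability that $\mathcal G$ holds without a regular stop is at most $\epsilon_0$.

**Loss at a regular stop.** On $\mathcal G$, the true reward $r$ and the selected reward $r'$ both lie in $\mathcal C_\tau$. With profiles evaluated at $(\tau,s_\tau)$,

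$$\gamma\overline P\bigl(V_r^*-V_r^{\pi^*_{r'}}\bigr)(s_\tau)=W^r(\pi_r^*)-W^r(\pi^*_{r'})\le W^{r'}(\pi_r^*)-W^{r'}(\pi^*_{r'})+2\delta\le\epsilon_0.$$

Thus (3.4) gives $\mathrm{Gap}_r\le(T+1)\Delta_r+4\epsilon_0$. ∎

### A.3 Proof of Theorem 4.1

**Subtasks.** Fix positive integers $k\le1/\Delta$ and $\ell\le m$. The states are the words over $\{\pm1\}$ of length at most $m$. The process starts at the empty word, each action appends its sign, and words of length $m$ are absorbing.

There is one subtask for each $u\in\{\pm1\}^m$. Its reward is zero before absorption and $\Delta R_u(y)$ at the final word $y$, where

$$R_u(y)=\bigl(k-\mathrm{dist}(u,y)\bigr)_++\sum_{t=1}^{\ell}2^{-t-1}\mathbf 1\{y_t\ne u_t\}$$

and $\mathrm{dist}$ is the Hamming distance. The maximum of $R_u$ is $k$, attained at $u$. Flipping one coordinate moves the two terms in opposite directions, so it changes $R_u$ by at most one. Hence rewards lie in $[0,1]$ and the recovery cost is at most $\Delta$.

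**Exceptional subtasks.** Fix a main effect and $\eta$. Let $F_u(x,a)$ be the expectation of $(k-\mathrm{dist}(u,y))_+$ under the main effect, started from $(x,a)$. Since $j_+\le2^{j-1}$ for every integer $j$,

$$\sum_uF_u(x,a)=\Sigma:=\sum_{j=0}^m\binom mj(k-j)_+\le2^{k-1}(3/2)^m.$$

Call $u$ *exceptional* at $x$ if $F_u(x,+1)+F_u(x,-1)>2^{-\ell-1}$. At most $2^{\ell+2}\Sigma$ subtasks are exceptional at any $x$.

Let $x$ be the augmented state at which $y_t$ is chosen, where $t\le\ell$. Whatever follows, the second term of $R_u$ favors the wrong action by at least

$$2^{-t-1}-\sum_{t'=t+1}^{\ell}2^{-t'-1}=2^{-\ell-1}.$$

If $u$ is not exceptional at $x$, it follows that $Q_u^\pi(x,u_t)\le Q_u^\pi(x,-u_t)$. Hence

$$\widehat\pi_u(u_t\mid x)\le\pi(u_t\mid x). \tag{A.4}$$

Now draw $u$ uniformly and run $\widehat\pi_u$. Given $u$, the law of $x$ is at most $2^{t-1}$ times its law under coin flipping, and the latter does not depend on $u$. Let $\mathcal N$ be the event that $u$ is exceptional at none of the first $\ell$ augmented states. Summing over $t$ gives $\mathbb P(\mathcal N^c)\le2^{2\ell+2-m}\Sigma$.

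**Counting errors.** Let $N$ be the number of $t\le\ell$ with $y_t\ne u_t$, and let $z\in(0,1]$. Expand $\mathbb E[z^N\mathbf 1_{\mathcal N}]$ as a sum over $u$ and over augmented trajectories of $\ell$ steps.

The memory transitions do not depend on $u$. By (A.4), the remaining factor at step $t$ is at most $\pi(y_t\mid x)$ if $y_t=u_t$, and at most $z$ otherwise. Averaging these bounds over $u$ gives the factor $(\pi(y_t\mid x)+z)/2$, whose sum over $y_t$ is $1/2+z$. Summing backward in time yields $\mathbb E[z^N\mathbf 1_{\mathcal N}]\le(1/2+z)^\ell$. Consequently

$$\mathbb P\bigl(\mathrm{dist}(u,y)<k\bigr)\le2^{2\ell+2-m}\Sigma+z^{1-k}(1/2+z)^\ell. \tag{A.5}$$

**Parameters.** If $n\ge2^{35}$, take

$$k=\Bigl\lfloor\min\Bigl\{\frac1\Delta,\frac1{1-\gamma},\frac{\log_2n}{35}\Bigr\}\Bigr\rfloor,\qquad \ell=5k,\qquad m=35k,\qquad z=\frac14.$$

Since $(3/4)^5<1/4$, each term in (A.5) is at most $1/4$. If $64\le n<2^{35}$, take $k=\ell=1$ and $m=6$, and let $z\to0$. Then $\Sigma=1$, and the probability in (A.5) is at most $3/4$.

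In both cases $R_u(y)\le1/2$ with probability at least $1/4$, so the average gap is at least $\gamma^m\Delta k/8$. For $\gamma\ge1/2$ we have $\gamma\ge4^{-(1-\gamma)}$, so $\gamma^m\ge4^{-35}$.

Finally, form a list of $n$ subtasks in which each $u$ appears at least $\lfloor n/2^m\rfloor$ times. This loses at most a factor of two and proves (4.1). ∎

### A.4 Proof of Theorem 4.2

**Subtasks.** Let $m=\lfloor(d-1)/6\rfloor$, $\gamma=1-m^{-2}$ and $\beta=\sqrt{8\log m}$. The first $m$ actions write a word $y\in\{\pm1\}^m$ and earn nothing. The last of them moves the agent to room $(t,y_t)$, where $t$ is uniform on $[m]$.

Each room is a directed cycle of six cells, labeled $(j,\sigma)\in[3]\times\{\pm1\}$. Action $+1$ stays and action $-1$ advances. For $g\in\mathbb R^{6m}$, the reward in cell $(j,\sigma)$ of room $(t,a)$ is

$$\frac12+\frac{\sigma\, g_{t,a,j}}{2\beta}.$$

These rewards span a space of dimension at most $6m+1\le d$.

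Suppose $\|g\|_\infty\le\beta$, so that rewards lie in $[0,1]$. The best cell of room $(t,a)$ pays $1/2+\|g_{t,a}\|_\infty/(2\beta)$ and can be reached in five steps. One wrong action costs at most $6m^{-2}$ inside a room and at most $1/m$ before it. Thus $\Delta_r\le7/d$ for large $d$. Moreover,

$$\mathrm{Gap}_r\ge\gamma^m\Bigl(\frac{\mathbb E[Y\mid g]}{2\beta}-\frac5{m^2}\Bigr),\qquad Y=\frac1m\sum_{t=1}^m\bigl(\|g_{t,-y_t}\|_\infty-\|g_{t,y_t}\|_\infty\bigr)_+. \tag{A.6}$$

**Information in the actions.** Fix a main effect and $\eta$, and draw $g\sim N(0,I_{6m})$. The update (1.1) is defined for every $g$. Each of the first $m$ adapted actions depends on $g$ only through $Q^\pi(x,+1)-Q^\pi(x,-1)$. This is an affine function of $g$ whose coefficients are determined by $x$.

Condition on these $m$ numbers and on the corresponding augmented states and actions. This determines $y$. By Gaussian conditioning, applied one step at a time, the conditional law of $g$ is $N(\Pi g,I-\Pi)$. Here $\Pi$ is the orthogonal projection onto the measured directions, so $\operatorname{tr}\Pi\le m$. Comparing second moments gives $\mathbb E\|\Pi g\|_2^2=\mathbb E\operatorname{tr}\Pi\le m$.

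Let $N(v_t,\Sigma_t)$ be the conditional law of the block $(g_{t,+1},g_{t,-1})\in\mathbb R^6$. Call the block *uncertain* if $\|v_t\|_2\le2$ and $\operatorname{tr}(I-\Sigma_t)\le2$. By Markov's inequality, the expected number of uncertain blocks is at least $m-m/4-m/2=m/4$.

For an uncertain block, $0\preceq\Sigma_t\preceq I$ and the trace condition imply that $\Sigma_t$ has rank at least four. Its range therefore meets both three-dimensional factors nontrivially. Moving along these two directions shows that $\|g_{t,+1}\|_\infty-\|g_{t,-1}\|_\infty$ takes both signs on the support of the conditional law.

Its positive and negative parts thus both have positive expectation. These expectations are continuous in $(v_t,\Sigma_t)$, which ranges over a fixed compact set. So both are at least an absolute constant $c_0>0$, and $\mathbb EY\ge c_0/4$.

**Truncation.** Since $Y\le\|g\|_\infty$,

$$\mathbb E\bigl[Y\mathbf 1\{\|g\|_\infty>\beta\}\bigr]\le6m\,e^{-\beta^2/2}=6m^{-3}.$$

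For large $m$, some $g$ with $\|g\|_\infty\le\beta$ therefore has $\mathbb E[Y\mid g]\ge c_0/8$. The theorem follows from (A.6). ∎

### A.5 Proof of Theorem 4.3

**Subtasks.** Let $\mathcal A=[h]$ and $1-\gamma=h^{-3}$. The states form the complete $h$-ary tree of depth $h$, and the process starts at the root $o$. At an internal node, the action selects a child. At a leaf, action $1$ stays and every other action returns to $o$.

The subtasks are indexed by the leaves. The *class* $c(i)$ is the first action on the path to leaf $i$, and

$$r_i(s,a)=\mathbf 1\{s=i\}+\mathbf 1\{s=o,\ a\ne c(i)\}.$$

Visits to $o$ are at least $h+1$ steps apart. So the second term contributes at most $(1-\gamma)/(1-\gamma^{h+1})=O(1/h)$ to any value.

Let $\widetilde J_i$ be the expected total reward from the first term. For a main effect $\pi$, write $Q_i^\pi=F_i+G_{c(i)}$ according to the two terms. Then $F_i\ge0$ and $\sum_iF_i(x,a)\le1$.

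**Part 1.** Leaf $i$ can be reached from any state within $2h+1$ steps. Hence $Q_i^*\ge\gamma^{2h+2}$, which gives $J_i^*\to1$ and $\Delta_i\le(2h+2)h^{-3}$. Since $\log n=h\log h$, the deterministic case of Theorem 3.5 with $\epsilon=1/h$ proves the claim.

**Part 2.** For a class $c$, let $\widetilde\pi_c\propto\pi e^{\eta G_c}$. For $i$ in this class, $\widehat\pi_i\propto\widetilde\pi_ce^{\eta F_i}$, and so

$$\widehat\pi_i(\cdot\mid x)\ge\widetilde\pi_c(\cdot\mid x)\exp\Bigl(-\eta\sum_aF_i(x,a)\Bigr).$$

The total variation distance between these two distributions is thus at most $\eta\sum_aF_i(x,a)$. Coupling the two policies until they first differ gives

$$\widetilde J_i(\widehat\pi_i)\le\widetilde J_i(\widetilde\pi_c)+\eta\,\mathbb E_{\widetilde\pi_c}\sum_{t\ge0}\gamma^t\sum_aF_i(x_t,a).$$

The sum of the right-hand side over the class is at most $1+\eta h^4$. Summing over the $h$ classes,

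$$L\le O(1/h)+(h+\eta h^5)/n.$$

This is $o(1)$ whenever $\eta\le n/h^6$. That range includes $\eta\le n/\log^6n$, because $h\le\log n$.

**Part 3.** By the preceding bound, we may assume $\eta>n/h^6$. Let $\pi$ have no memory, and write $p_a=\pi(a\mid o)$. Let $\beta_a$ be the expectation under $\pi$ of $\gamma$ raised to the return time to $o$, after playing $a$ at $o$. Put $\overline\beta=\sum_ap_a\beta_a<1$. The Markov property gives

$$G_c(o,a)=(1-\gamma)\Bigl(\mathbf 1\{a\ne c\}+\beta_a\frac{1-p_c}{1-\overline\beta}\Bigr).$$

Take classes $c\ne c'$, labeled so that $\beta_c\ge\beta_{c'}$. Then

$$(\beta_c-\beta_{c'})(p_{c'}-p_c)\le(1-\beta_{c'})p_{c'}\le1-\overline\beta.$$

It follows that

$$G_c(o,c)-G_c(o,c')+G_{c'}(o,c')-G_{c'}(o,c)=(1-\gamma)\Bigl(-2+\frac{(\beta_c-\beta_{c'})(p_{c'}-p_c)}{1-\overline\beta}\Bigr)\le-h^{-3}. \tag{A.7}$$

Discard the subtasks with $\sum_aF_i(o,a)>h^{-3}/4$, of which there are at most $4h^4$. For remaining subtasks $i$ and $j$ in classes $c\ne c'$, equations (1.1) and (A.7) give

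$$\widehat\pi_i(c\mid o)\,\widehat\pi_j(c'\mid o)\le\widehat\pi_i(c'\mid o)\,\widehat\pi_j(c\mid o)\,e^{-\eta/(2h^3)}\le e^{-\eta/(2h^3)}.$$

So all remaining subtasks with $\widehat\pi_i(c(i)\mid o)>e^{-\eta/(4h^3)}$ lie in a single class. Every other remaining subtask has

$$\widetilde J_i(\widehat\pi_i)\le\sum_{t\ge0}\gamma^t\,\widehat\pi_i(c(i)\mid o)\le h^3e^{-\eta/(4h^3)},$$

because it earns nothing at its leaf before playing $c(i)$ at $o$. Therefore

$$L\le O(1/h)+4h^4/n+h^3e^{-n/(4h^9)}=o(1).\qquad∎$$

## B Proof of Auxiliary Result

### B.1 Proof of Proposition 3.2

Let $p=\epsilon/(2n)$. The memory holds a clock and an index $j$, initially $1$. At times $t=0,\dots,n-2$, the main effect plays $\pi_j^*(s_t)$ with probability $1-p$ and one designated other action with probability $p$. If the other action is played, the index becomes $t+2$. From time $n-1$ on, the main effect follows $\pi_j^*$.

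For $i\ge2$, the designated action at time $i-2$ has value at least $V_i^*(s_{i-2})-\Delta_i-np$ under the main effect. Lemma C.2, and Lemma C.1 with $\tau=i-2$, give

$$\mathrm{Gap}_i\le(i-1)\Delta_i+np+\eta^{-1}\log(1/p)\le(n-1)\Delta_i+\epsilon.$$

For $i=1$, the main effect is already within $np$ of optimal, and Lemma C.2 shows that the update does not lower its value. ∎

### B.2 Proof of Lemma 3.3

By (3.3), $X=D-D'$ has the form $B+\sum_k\xi_kf_k$ with deterministic $B$ and $f$. By (3.2), $\|f\|_2>q\delta/(2d)$. Direct expansion gives

$$\mathbb EX^2=B^2+\|f\|_2^2,\qquad \mathbb EX^4\le B^4+6B^2\|f\|_2^2+3\|f\|_2^4\le3(\mathbb EX^2)^2.$$

The Paley–Zygmund inequality yields $\mathbb P(X^2\ge\mathbb EX^2/9)\ge(8/9)^2/3>1/4$. On this event $|X|\ge\|f\|_2/3>q\delta/(6d)$. ∎

### B.3 Proof of Lemma 3.4

**Action values.** First suppose that the probability of playing the key is zero instead of $\mu/4$. At a query, condition on the transcript and on $\xi_t$. The action is then uniform, because $b_t$ is symmetric and

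$$(1+e^{\eta b})^{-1}+(1+e^{-\eta b})^{-1}=1.$$

At the offer, the action $-\kappa$ is uniform as well. Handovers depend only on $(t,s_t,\xi_t,a_t)$. So the states, actions, vectors $\xi_t$ and handovers have the same law as under the idle controller. This holds from the initial state, and also after any given query state and action in $\{\pm1\}$.

The offer is made at most once. Restoring the probability $\mu/4$ therefore changes each of these laws by at most $\mu/4$ in total variation. At every query state,

$$|Q^\pi(x_t,a)-\overline Q_t(s_t,\xi_t,a)|\le\mu/4,\qquad a=\pm1. \tag{B.1}$$

The idle controller departs from coin flipping only after a handover, which has probability at most $(T+1)q$. Since $\mu\le q$, this proves the second claim of the lemma.

**Answers.** At a query state, (1.1) and (B.1) give

$$\frac{\widehat\pi(a\mid x_t)}{\widehat\pi(-a\mid x_t)}\le\exp\bigl(\eta\,[\,a(D-b_t)+\mu/2\,]\bigr).$$

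A false answer thus has probability at most $e^{-\eta\mu/2}=\mu$. There are at most $T$ queries, so $\mathbb P(\mathcal G^c)\le T(q+\mu)$.

**Offer.** At the offer, $Q^\pi(x_\tau,\kappa)=Q^{\overline\pi}(s_\tau,\kappa)$. Since $\mu\le1/4$, we have $\eta^{-1}\log(4/\mu)\le\mu$. Lemma C.2 gives

$$V^*(s_\tau)-V^{\widehat\pi}(x_\tau)\le\Delta+\gamma P_\kappa(V^*-V^{\overline\pi})(s_\tau)+\mu.$$

The key is uniform given $\mathcal G$, $\tau$ and the transcript, so averaging over it replaces $P_\kappa$ by $\overline P$. On $\mathcal G^c$, we bound the left-hand side by one. Lemma C.1 and the inequality $T(q+\mu)+\mu\le2(T+1)q$ now give (3.4). ∎

## C Auxiliary Lemma

The first lemma is a stopped form of the performance difference identity (Kakade and Langford, 2002).

**Lemma C.1 (Stopped Performance Difference).** For every policy $\pi$ on the augmented states and every bounded stopping time $\tau$,

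$$J^*-J(\pi)\le\mathbb E_\pi\Bigl[\Delta\sum_{t<\tau}\gamma^t+\gamma^\tau\bigl(V^*(s_\tau)-V^\pi(x_\tau)\bigr)\Bigr].$$

*Proof.* Subtracting the Bellman equations gives

$$V^*(s_t)-V^\pi(x_t)=\mathbb E\bigl[V^*(s_t)-Q^*(s_t,a_t)+\gamma\bigl(V^*(s_{t+1})-V^\pi(x_{t+1})\bigr)\bigm|x_t\bigr].$$

Multiply by $\gamma^t\mathbf 1\{t<\tau\}$, take expectations and sum over $t$. ∎

**Lemma C.2 (Soft Policy Improvement).** We have $V^{\widehat\pi}\ge V^\pi$. Moreover, whenever $\pi(a\mid x)>0$,

$$V^{\widehat\pi}(x)\ge Q^\pi(x,a)-\eta^{-1}\log\bigl(1/\pi(a\mid x)\bigr).$$

*Proof.* Nonnegativity of the KL divergence and Jensen's inequality give

$$\sum_a\widehat\pi(a\mid x)Q^\pi(x,a)\ge\eta^{-1}\log\sum_a\pi(a\mid x)e^{\eta Q^\pi(x,a)}\ge V^\pi(x).$$

Iterating the monotone Bellman operator of $\widehat\pi$ shows that $V^{\widehat\pi}(x)$ is at least the left-hand side. This proves the first claim. Keeping one term of the middle sum proves the second. ∎

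**Lemma C.3 (Exchange Design).** Let $\Lambda$ be finite and nonempty, and let $E\subseteq\mathbb R^\Lambda$ be a subspace of dimension at most $d$. There are $\lambda_1,\dots,\lambda_{2d}\in\Lambda$, not necessarily distinct, such that (3.2) holds for all $f\in E$.

*Proof.* We may assume $E\ne\{0\}$. Choose a basis of $E$ and write its elements as $f(\lambda)=\theta^\top v_\lambda$. Choose the $\lambda_k$ to maximize the determinant of $A=\sum_kv_{\lambda_k}v_{\lambda_k}^\top$, which is then nonsingular.

The $2d$ numbers $v_{\lambda_k}^\top A^{-1}v_{\lambda_k}$ sum to $\dim E\le d$. So some $u=v_{\lambda_k}$ has $u^\top A^{-1}u\le1/2$. For any $v=v_\lambda$, maximality gives

$$1\ge\frac{\det(A-uu^\top+vv^\top)}{\det A}=(1-u^\top A^{-1}u)(1+v^\top A^{-1}v)+(u^\top A^{-1}v)^2.$$

Hence $v^\top A^{-1}v\le1$. By the Cauchy–Schwarz inequality, $f(\lambda)^2\le\theta^\top A\theta=\sum_kf(\lambda_k)^2$. ∎
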